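\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\T}{{\rm T}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\hv}{\hat{\bm{v}}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bI}{\bm{I}}
\allowdisplaybreaks

\title{\large\bf On Penalties That Are Their Own AIC Bias Correction Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty in the AIC is the bias of the fitted log-likelihood. Minimizing the criterion creates a further bias, and a penalty enlarged to cover it has a different minimizer. We solve this fixed-point problem for arbitrary penalties. In the Gaussian model, the minimum of a penalized likelihood is exactly unbiased for the prediction risk of its minimizer if and only if an exponential transform of it solves $\Delta u+u\log u=0$, and every positive solution arises in this way. No such penalty selects variables, and we prove the corresponding impossibility for all sequences of penalties in generalized linear models. Nevertheless, for every design of full column rank, we construct an exactly unbiased criterion whose minimizer satisfies a sparse oracle inequality with leading constant one. For orthogonal designs it attains the sharp minimax risk $2k\log(p/k)$. For dense signals unbiasedness has a price: we find the constant that replaces Pinsker's, and attain it with an exactly unbiased criterion.
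\end{abstract}

\section{Introduction}
\label{sec_intro}
The Lasso (\citealt{Tib96}), the SCAD (\citealt{FanLi01}), the MCP (\citealt{Zha10}) and the Bridge (\citealt{FraFri93}) minimize $-2\ell(\bb)+\rho(\bb)$, where $\ell$ is a log-likelihood and $\rho$ is a penalty. Subset selection by an information criterion has the same form, with $\rho(\bb)=\kappa\|\bb\|_{0}$. In each case the answer depends on a penalty that the analyst is free to choose.

\citet{UmeNin16} regard this freedom as a serious defect of BIC-type criteria, since a wide range of $\kappa$ gives selection consistency. Their remedy is the principle of \citet{Aka73}: the term added to $-2\ell$ should make the sum unbiased for the prediction risk. They show that, for non-concave penalized likelihood in the oracle regime, twice the size of the active set estimates this term consistently. Related criteria are derived by \citet{ZouHasTib07}, \citet{NinKaw16} and \citet{UmeEtAl19}.

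The principle is applied before the criterion is minimized, and the estimator that is finally reported does not obey it. The additional bias caused by the search is studied by \citet{Ye98}, \citet{Tib15}, \citet{MikHan18} and \citet{TibRos19}. Larger or adaptive penalties are proposed by \citet{FosGeo94}, \citet{TibKni99} and \citet{SheYe02}. However, a new penalty gives a new minimizer, which has a new bias. \citet{WanZhaFan23} point out this circularity for adaptive regression splines, call a procedure self-consistent when its nominal and actual degrees of freedom agree, and adjust a constant numerically toward that end. To our knowledge, it has not been known which penalties close the circle for all values of the parameter, or whether any useful one does.

Our goal is to answer these questions. We call $\rho$ \emph{self-correcting} if the minimum of $-2\ell+\rho$ is unbiased for the prediction risk of its minimizer, whatever the true parameter is. The AIC of a single linear model is the basic example. We assume no convexity, separability or smoothness, and obtain four results.
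\begin{itemize}
\item In the Gaussian model, self-correcting penalties correspond one to one to the positive solutions of $\Delta u+u\log u=0$ on $\R^{p}$. The AIC of a single model is the only convex one, and the only one whose minimizer is a generalized Bayes estimator (Theorems \ref{thm_char} and \ref{thm_rigid}).
\item In generalized linear models, no sequence of penalties combines an asymptotically unbiased minimum, a bounded local risk and exact zeros (Theorem \ref{thm_glm}).
\item Sparse estimation remains possible. For each design of full column rank there is a self-correcting penalty satisfying an MCP-type oracle inequality with leading constant one. For orthogonal designs its minimizer is asymptotically minimax over sparse vectors, including the constant (Theorem \ref{thm_sparse}).
\item Over the ball $\|\bmu\|^{2}\le tp$, the minimax risk among criteria with bias ${\rm o}(p)$ is $p\,r(t)+{\rm o}(p)$, for an explicit $r(t)$ strictly larger than Pinsker's constant $t/(1+t)$. One self-correcting penalty in each dimension attains this for all $t$ (Theorem \ref{thm_dense}).
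\end{itemize}
Our definition concerns procedures that fit and report with the same objective. Two-stage procedures, such as that of \citet{UmeNin16}, use two different objectives. The second and fourth results show what is lost by using only one.

The closest earlier result is that of \citet{LeuBar06} on exponential weighting. In our terms it gives criteria that are never optimistic, as explained in Section \ref{sec_eq}. The appearance of $\Delta u/u$ in risk formulas goes back to \citet{Bro71} and \citet{Ste81}, and \citet{HanSok14} use convex potentials to describe the degrees of freedom of non-convex least squares. The equation itself is the stationary logarithmic Schr\"odinger equation of \citet{BiaMyc76}.

Section \ref{sec_model} describes the setting and Section \ref{sec_char} gives the characterization. Generalized linear models are treated in Section \ref{sec_glm}. Sections \ref{sec_sparse} and \ref{sec_dense} construct criteria for sparse and dense signals, and Section \ref{sec_conclusion} concludes. The longer proofs are in the Appendix.

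\section{Setting and assumptions}
\label{sec_model}
Let $\by\sim{\rm N}(\bmu,\bI_{p})$ with unknown $\bmu\in\R^{p}$. This covers Gaussian linear regression with known variance, the penalty being written as a function of the fitted vector $\bv=\bX\bb$. It is also the local limit of the models in Section \ref{sec_glm}. We impose one condition on the penalty.
\begin{itemize}
\item[(P)] $\rho:\R^{p}\to(-\infty,\infty]$ is lower semicontinuous, bounded below, and not identically $\infty$.
\end{itemize}
The minimized criterion is
\begin{align}
C(\by)=\min_{\bv\in\R^{p}}\left\{\|\by-\bv\|^{2}+\rho(\bv)\right\}.
\label{eq_C}
\end{align}
Let $\hv=\hv(\by)$ be a measurable minimizer, and let $R(\bmu)=\E_{\bmu}\|\hv-\bmu\|^{2}$. If $\tilde{\by}$ is an independent copy of $\by$, the prediction risk is $\E_{\bmu}\|\tilde{\by}-\hv\|^{2}=p+R(\bmu)$. Thus the bias of the criterion is
\begin{align}
b(\bmu)=\E_{\bmu}[C(\by)]-p-R(\bmu)
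=\E_{\bmu}[\rho(\hv)]-2\E_{\bmu}[(\by-\bmu)^{\T}\hv].
\label{eq_b}
\end{align}
The subtracted term on the right is the bias correction term of the AIC for $\hv$. We say that $\rho$ is \emph{self-correcting} if $b(\bmu)=0$ for all $\bmu$. An example is the penalty equal to $2d$ on an affine subspace of dimension $d$ and to $\infty$ elsewhere. We call it the AIC of a single model.

\begin{lem}\label{lem_basic}
Under (P), the following hold.
\begin{itemize}
\item[(R1)] $\phi(\by)=\{\|\by\|^{2}-C(\by)\}/2$ is convex and $\hv(\by)\in\partial\phi(\by)$. In particular, $\hv=\nabla\phi=\by-\nabla C/2$ almost everywhere.
\item[(R2)] $|C(\by)|+\|\hv(\by)\|^{2}={\rm O}(1+\|\by\|^{2})$.
\item[(R3)] $R(\bmu)\le\min_{\bv}\{\|\bmu-\bv\|^{2}+\rho(\bv)\}-b(\bmu)=C(\bmu)-b(\bmu)$.
\end{itemize}
\end{lem}
\noindent
Indeed, $\phi$ is the maximum of the affine functions $\by\mapsto\by^{\T}\bv-\{\|\bv\|^{2}+\rho(\bv)\}/2$, which gives (R1). For each fixed $\bv$ we have $\inf\rho+\|\by-\hv\|^{2}\le C(\by)\le\|\by-\bv\|^{2}+\rho(\bv)$. This gives (R2), and the expectation of the upper bound gives (R3).

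By (R1), two penalties with the same $C$ have the same estimator almost everywhere, and we identify them. By (R3), the risk under a self-correcting penalty is at most the index of resolvability of \citet{BarCov91}, with constant one.

\section{Characterization}
\label{sec_char}

\subsection{Preparation}
Let $u$ be a positive classical solution of
\begin{align}
\Delta u+u\log u=0
\label{eq_pde}
\end{align}
on an open set. Then $u$ is real analytic (\citealt{Mor58}). Put
\begin{align}
w=\log u,\quad C=2p-4w,\quad \hv=\by+2\nabla w,\quad \bA=\bI_{p}+2\nabla^{2}w,
\label{eq_dict}
\end{align}
so that $\bA$ is the Jacobian matrix of $\hv$. This notation will turn out to agree with that of Section \ref{sec_model}. Equation (\ref{eq_pde}) reads $\Delta w+\|\nabla w\|^{2}+w=0$, or equivalently
\begin{align}
C=\|\by-\hv\|^{2}+2\,\tr\bA.
\label{eq_sure}
\end{align}
Let $Lf=\Delta f+2\nabla w^{\T}\nabla f=u^{-2}{\rm div}(u^{2}\nabla f)$, and let $\be$ be a unit vector. Differentiating the equation for $w$ in the direction $\be$ gives the first identity below. The second follows because $L(\be^{\T}\by)=2\partial_{\be}w$, and differentiating the second gives the third:
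\begin{align}
L(\partial_{\be}w)=-\partial_{\be}w,\qquad
L(\be^{\T}\hv)=0,\qquad
L(\be^{\T}\bA\be)=\be^{\T}\bA\be-\|\bA\be\|^{2}.
\label{eq_L}
\end{align}

\begin{lem}\label{lem_psd}
Every positive solution of (\ref{eq_pde}) on $\R^{p}$ is bounded, and its matrix $\bA$ is positive semidefinite everywhere.
\end{lem}
\noindent
This is an elliptic relative of the matrix Harnack inequality of \citet{Ham93}; see \citet{Yan08} for gradient estimates for (\ref{eq_pde}). We need it without a growth condition, and give a proof in Appendix \ref{app_psd}.

\subsection{The equation for a self-correcting penalty}
\label{sec_eq}
Let $\rho$ satisfy (P), and let $\gamma$ be the density of ${\rm N}(\bm{0},\bI_{p})$. By (R1), $\rho(\hv)=C-\|\nabla C\|^{2}/4$ almost everywhere. By the definition of distributional derivatives, $\E_{\bmu}[(\by-\bmu)^{\T}\hv]=(\gamma*{\rm div}\,\hv)(\bmu)$, where ${\rm div}\,\hv=p-\Delta C/2$. Therefore
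\begin{align}
b=\gamma*D,\qquad D=\Delta C-\|\nabla C\|^{2}/4+C-2p.
\label{eq_D}
\end{align}
Here $D$ is a tempered distribution by (R2). It includes the contribution of any jumps of $\hv$.

The Fourier transform of $\gamma$ has no zeros, so $b\equiv0$ if and only if $D=0$. In that case $\Delta C$ is locally bounded, and hence $\nabla C$ is locally H\"older continuous. Repeated use of the Schauder estimates shows that $C$ is smooth. For $u=\exp\{(2p-C)/4\}$ we have $D=-4(\Delta u/u+\log u)$, so $u$ solves (\ref{eq_pde}).

Conversely, let $u$ be a positive solution on $\R^{p}$, and define $C$ by (\ref{eq_dict}). The function $\phi=(\|\by\|^{2}-C)/2$ has Hessian $\bA$, so it is convex by Lemma \ref{lem_psd}. With $\phi^{*}$ its convex conjugate, put
\begin{align}
\rho(\bv)=2\phi^{*}(\bv)-\|\bv\|^{2}=\sup_{\by}\left\{C(\by)-\|\by-\bv\|^{2}\right\}.
\label{eq_rho}
\end{align}
We have $\rho\ge C\ge0$ by (\ref{eq_sure}), so (P) holds. Since $\phi^{**}=\phi$, the minimum in (\ref{eq_C}) is the given $C$, and the unique minimizer is $\nabla\phi=\by+2\nabla w$. Finally, $D=0$. We have proved the following theorem.

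\begin{thm}[Characterization]\label{thm_char}
A penalty satisfying (P) is self-correcting if and only if $u=\exp\{(2p-C)/4\}$ is a classical solution of (\ref{eq_pde}). Every positive solution on $\R^{p}$ arises in this way, from the penalty (\ref{eq_rho}).
\end{thm}

The AIC of a single model $V$ of dimension $d$ corresponds to $u_{V}=\exp\{(p-d)/2-{\rm dist}(\by,V)^{2}/4\}$. A convex combination of such functions satisfies $\Delta u+u\log u\le0$ by Jensen's inequality, so that $b\ge0$. Together with (R3), this is the mechanism behind the risk bounds of \citet{LeuBar06}. The inequality is strict somewhere for any non-trivial combination, so exact solutions require a different construction.

\subsection{Sparsity and rigidity}
Under a self-correcting penalty, $\hv$ is real analytic. Hence an affine function of $\hv$ that vanishes on a set of positive measure vanishes identically. This proves part (a) of the next theorem. The other parts are proved in Appendix \ref{app_rigid}.

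\begin{thm}[Rigidity]\label{thm_rigid}
Let $\rho$ be self-correcting.
\begin{itemize}
\item[(a)] For every affine subspace $V$, either $\hv(\by)\in V$ for all $\by$, or $\Prob_{\bmu}(\hv\in V)=0$ for all $\bmu$.
\item[(b)] If $\rho$ is convex, it is the AIC of a single model.
\item[(c)] If $\hv$ is a generalized Bayes estimator, $\rho$ is the AIC of a single model.
\item[(d)] If $R(\bmu)\le p$ for all $\bmu$, then $\hv=\by$.
\end{itemize}
\end{thm}
\noindent
By (a), a coefficient is either always zero or almost never zero. By (c) and the complete class theorem of \citet{Bro71}, every self-correcting penalty other than the AIC of a single model has an inadmissible minimizer.

\section{Generalized linear models}
\label{sec_glm}
We now take the setting of \citet{UmeNin16}. The responses $\by_{1},\ldots,\by_{n}$ are independent, with log-densities $g_{i}(\bb)=\by_{i}^{\T}\bX_{i}\bb-a(\bX_{i}\bb)$ with respect to a $\sigma$-finite measure. The parameter lies in an open convex set ${\cal B}\subset\R^{p}$, and $p$ is fixed. Fix $\bb_{0}\in{\cal B}$ and assume the following.
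\begin{itemize}
\item[(C1)] The matrices $\bX_{i}$ lie in a compact set ${\cal X}$, and $\bX\bb$ is an interior point of the natural parameter space whenever $\bX\in{\cal X}$ and $\bb\in{\cal B}$.
\item[(C2)] $n^{-1}\sum_{i=1}^{n}\bX_{i}^{\T}a''(\bX_{i}\bb_{0})\bX_{i}$ has a positive definite limit $\bJ$.
\end{itemize}
Let $\rho_{n}:{\cal B}\to(-\infty,\infty]$ be any non-random penalties, none identically $\infty$, for which $-2\sum_{i}g_{i}(\bb)+\rho_{n}(\bb)$ has a measurable minimizer $\hat{\bb}_{n}$. Both the shape and the level of $\rho_{n}$ may vary with $n$. Put $\hv_{n}=n^{1/2}\bJ^{1/2}(\hat{\bb}_{n}-\bb_{0})$, and let $\E_{\bmu}$ and $\Prob_{\bmu}$ refer to the parameter $\bb_{0}+n^{-1/2}\bJ^{-1/2}\bmu$. Let $R_{n}(\bmu)$ be twice the expected Kullback--Leibler divergence of the fitted joint distribution from the true one. The bias of the minimized criterion is
\begin{align*}
b_{n}(\bmu)=\E_{\bmu}\left[\rho_{n}(\hat{\bb}_{n})-2\sum_{i=1}^{n}(\by_{i}-\E_{\bmu}[\by_{i}])^{\T}\bX_{i}\hat{\bb}_{n}\right].
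\end{align*}
We consider the following condition.
\begin{itemize}
\item[(U)] For every $\bmu\in\R^{p}$, $b_{n}(\bmu)\to0$ and $\limsup_{n}R_{n}(\bmu)<\infty$.
\end{itemize}
With the natural link, $\hv_{n}$ is a subgradient of a convex function of the score, whatever $\rho_{n}$ is. This provides the compactness needed for the next theorem, which is proved in Appendix \ref{app_glm}.

\begin{thm}[Asymptotic characterization]\label{thm_glm}
Assume (C1) and (C2).
\begin{itemize}
\item[(a)] Under (U), every subsequence has a further subsequence and a self-correcting penalty $\rho$ for which $\hv_{n}\stackrel{{\rm d}}{\to}\hv(\by)$ and $R_{n}(\bmu)\to R(\bmu)$ under every $\bmu$, where $\by\sim{\rm N}(\bmu,\bI_{p})$. Conversely, every self-correcting penalty is the limit, in this sense, of a sequence satisfying (U).
\item[(b)] If (U) holds and $\sup_{\bmu}\limsup_{n}R_{n}(\bmu)<\infty$, then $\Prob_{\bmu}(\hat{\beta}_{n,j}=0)\to0$ for all $j$ and $\bmu$.
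\end{itemize}
\end{thm}
\noindent
\citet{LeePot08} show that an estimator which finds the zero coefficients with probability tending to one has unbounded local risk. Subset selection by the AIC escapes this, because it finds them with a smaller probability. Part (b) shows that, once the minimum is required to be unbiased, any non-vanishing probability of an exact zero makes the local risk unbounded.

\section{Information criterion for sparse signals}
\label{sec_sparse}
Exact zeros are not needed for a small risk. Consider Gaussian linear regression with unit variance and a design of full column rank. The residual orthogonal to the columns contributes equally to the criterion and to the prediction risk in expectation. We may therefore take $\bX$ to be an invertible $p\times p$ matrix. Put
\begin{align*}
\bJ=\bX^{\T}\bX,\qquad \sigma_{j}^{2}=(\bJ^{-1})_{jj},\qquad \kappa_{j}=J_{jj}\sigma_{j}^{2}.
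\end{align*}
Thus $\sigma_{j}$ is the standard error of the $j$-th least squares coefficient, and $\kappa_{j}$ is its variance inflation factor. Let $\omega\in(0,1]$ be the smallest eigenvalue of the correlation matrix of these coefficients.

Fix $\lambda\ge3$, and consider the lattice $\Gamma=\{\bX\bb;\;\beta_{j}\in2\lambda\sigma_{j}\mathbb{Z}\mbox{ for all }j\}$. On a compact connected Riemannian manifold, and in particular on the torus $\R^{p}/\Gamma$, the functional
\begin{align*}
{\cal E}(f)=\int\left(2\|\nabla f\|^{2}-f^{2}\log f^{2}\right),\qquad\int f^{2}=1,
\end{align*}
has a smooth and strictly positive minimizer $f$ (\citealt{Rot81}). We translate $f$ so that it is largest at the origin. Its Euler--Lagrange equation is $-2\Delta f-f\log f^{2}={\cal E}(f)f$. Hence $u=e^{{\cal E}(f)/2}f$ is a periodic solution of (\ref{eq_pde}), and Theorem \ref{thm_char} gives a self-correcting penalty $\rho$. We show that $\rho$ is very small on $\Gamma$.

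First, let $\nu$ be the probability measure on the torus with density $f^{2}$. For smooth $g$ with $\int g^{2}{\rm d}\nu=1$, integration by parts and the Euler--Lagrange equation give
\begin{align*}
0\le{\cal E}(fg)-{\cal E}(f)=2\int\|\nabla g\|^{2}{\rm d}\nu-\int g^{2}\log g^{2}\,{\rm d}\nu.
\end{align*}
This is the logarithmic Sobolev inequality with the Gaussian constant. It implies (\citealt{Led01}, Chapter 5) that ${\rm Var}_{\nu}(F)\le\int\|\nabla F\|^{2}{\rm d}\nu$ for smooth $F$, and that $\nu(F\ge\int F{\rm d}\nu+t)\le e^{-t^{2}/2}$ for 1-Lipschitz $F$ and $t\ge0$.

Let $\be_{j}$ be the unit vector defined by $\be_{j}^{\T}\bX\bb=\beta_{j}/\sigma_{j}$. Then $\theta=\be_{j}^{\T}\by$ modulo $2\lambda$ is a 1-Lipschitz map from the torus to a circle of length $2\lambda$. Write $\int e^{{\rm i}\pi\theta/\lambda}{\rm d}\nu=me^{{\rm i}\pi\theta_{0}/\lambda}$ with $m\in[0,1]$. The variance inequality, applied to the real and imaginary parts, gives $1-m^{2}\le\pi^{2}/\lambda^{2}$. Let $F\in[0,\lambda]$ be the distance from $\theta$ to $\theta_{0}$ on the circle. Since $1-\cos(\pi F/\lambda)\ge2F^{2}/\lambda^{2}$, we have
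\begin{align*}
\int F^{2}{\rm d}\nu\le\lambda^{2}(1-m)/2\le\pi^{2}/2.
\end{align*}
Let $I$ be the arc of length 1 centered at the point opposite to $\theta_{0}$. Because $1/2+\pi/\sqrt{2}<3$,
\begin{align}
\nu(\theta\in I)=\nu(F\ge\lambda-1/2)\le e^{-(\lambda-3)^{2}/2}.
\label{eq_arc}
\end{align}

Next, we bound $\bar{\bA}=\int\bA\,{\rm d}\nu$ by the variational argument used for effective conductivity in periodic homogenization (\citealt{JikKozOle94}). The second identity in (\ref{eq_L}) says that $\int(\bA\be)^{\T}\nabla\psi\,{\rm d}\nu=0$ for every Lipschitz function $\psi$ on the torus. The choice $\psi=2\partial_{\be}w$ has gradient $\bA\be-\be$, and gives $\int\|\bA\be\|^{2}{\rm d}\nu=\be^{\T}\bar{\bA}\be$. For general $\psi$ we have $\be^{\T}\bar{\bA}\be=\int(\bA\be)^{\T}(\be+\nabla\psi){\rm d}\nu$, so the Cauchy--Schwarz inequality gives
\begin{align*}
\be^{\T}\bar{\bA}\be\le\int\|\be+\nabla\psi\|^{2}{\rm d}\nu.
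\end{align*}
Take $\be=\be_{j}$ and $\psi=\chi(\theta)$, where $\chi'=2\lambda1_{I}-1$. This derivative has mean zero on the circle, so $\chi$ is well defined. Then $\be_{j}+\nabla\psi=2\lambda1_{I}(\theta)\be_{j}$, and (\ref{eq_arc}) yields $\be_{j}^{\T}\bar{\bA}\be_{j}\le4\lambda^{2}e^{-(\lambda-3)^{2}/2}$. The Gram matrix of $\be_{1},\ldots,\be_{p}$ is the correlation matrix above, so $\sum_{j}\be_{j}\be_{j}^{\T}\succeq\omega\bI_{p}$. Since $\bar{\bA}\succeq0$, we obtain
\begin{align*}
2\,\tr\bar{\bA}\le\delta\equiv8\omega^{-1}p\lambda^{2}e^{-(\lambda-3)^{2}/2}.
\end{align*}

By (\ref{eq_sure}), $\rho(\hv)=2\,\tr\bA$, so $\min C=\min\rho\le\delta$. Each $\bv\in\Gamma$ minimizes $C$. Hence $\hv(\bv)=\bv$ and $\rho(\bv)=C(\bv)\le\delta$. It follows from (R3) that
\begin{align}
R(\bmu)\le\|\bmu-\bv\|^{2}+\delta\qquad(\bv\in\Gamma).
\label{eq_lattice}
\end{align}
Finally, given $\bb$, round its coordinates independently to neighboring multiples of $2\lambda\sigma_{j}$, preserving their means. The $j$-th rounding variance is at most $\sigma_{j}^{2}\eta_{\lambda}(\beta_{j}/\sigma_{j})$, where
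\begin{align*}
\eta_{\lambda}(x)=\lambda^{2}-(\lambda-|x|)_{+}^{2}
\end{align*}
is twice the MCP with concavity parameter 1. Averaging (\ref{eq_lattice}) over the rounding proves the following theorem.

\begin{thm}[Oracle inequality]\label{thm_sparse}
For every design of full column rank and every $\lambda\ge3$, there is a self-correcting penalty such that, for all $\bmu$,
\begin{align*}
R(\bmu)\le\min_{\bb}\left\{\|\bmu-\bX\bb\|^{2}+\sum_{j=1}^{p}\kappa_{j}\eta_{\lambda}(\beta_{j}/\sigma_{j})\right\}
+\frac{8p\lambda^{2}}{\omega}e^{-(\lambda-3)^{2}/2}.
\end{align*}
\end{thm}

For $1\le k\le p$, take $\lambda=4+[2\log\{p/(\omega k)\}]^{1/2}$. The last term is then $8k\lambda^{2}e^{7/2-\lambda}\le78k$, so that
\begin{align*}
\sup_{\|\bb\|_{0}\le k}R(\bX\bb)\le k\left(\lambda^{2}\max_{j}\kappa_{j}+78\right).
\end{align*}
For orthogonal designs $\omega=\kappa_{j}=1$. As $k\to\infty$ and $k/p\to0$, the bound becomes $\{2+{\rm o}(1)\}k\log(p/k)$, which is the minimax risk among all estimators (\citealt{DonEtAl92}).

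When $\bX=\bI_{p}$, there is also an elementary solution. For $0<\varepsilon<2$, let $c$ solve $c''=2-c+(c')^{2}/4$ with $c(0)=\varepsilon$ and $c'(0)=0$. This equation has the first integral
\begin{align*}
c-(c')^{2}/4=\varepsilon e^{(c-\varepsilon)/2}.
\end{align*}
Hence $c''<2$, and $c$ oscillates between $\varepsilon$ and the root $M>2$ of $Me^{-M/2}=\varepsilon e^{-\varepsilon/2}$. The criterion $C(\by)=\sum_{j}c(y_{j})$ has $D=0$, and (R3) gives $R(\bmu)\le\sum_{j}\min(\varepsilon+\mu_{j}^{2},M)$. Since $M\sim2\log(1/\varepsilon)$ as $\varepsilon\to0$, the choice $\varepsilon=k/p$ is again asymptotically minimax.

\section{Information criterion for dense signals}
\label{sec_dense}
The minimax risk over $\{\|\bmu\|^{2}\le tp\}$ is $pt/(1+t)+{\rm o}(p)$ as $p\to\infty$ (\citealt{Pin80}). We determine its counterpart for unbiased criteria. For $t>0$, define $s\in(0,1)$ and $r(t)$ by
\begin{align}
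1+t=\frac{-2\log(1-s)-2s}{s^{2}}=\sum_{i=0}^{\infty}\frac{2s^{i}}{i+2},\qquad
r(t)=t(1-s)^{2}+s^{2},
\label{eq_r}
\end{align}
and put $r(0)=0$. With $\tau=1+t$, the series shows that $\tau(1-s)<1$. It follows that $t/(1+t)<r(t)<1$. For example, $r(3)\approx0.88$, whereas Pinsker's constant is $0.75$.

Let $G_{*}(\tau)=1+r(\tau-1)=\tau(1-s)^{2}+2s$. Differentiating (\ref{eq_r}) gives $2\{1-\tau(1-s)\}\,{\rm d}s/{\rm d}\tau=s(1-s)$, and hence $G_{*}'=1-s$. Since $1-\tau(2-G_{*})=\{1-\tau(1-s)\}^{2}$, we have
\begin{align*}
G_{*}'=\Psi(\tau,G_{*}),\qquad G_{*}(1)=1,\qquad
\Psi(\tau,G)\equiv\frac{1-\{1-\tau(2-G)\}_{+}^{1/2}}{\tau}.
\end{align*}
The function $\Psi$ is non-increasing in $G$. By integrating $G'-G_{*}'$ over intervals on which $G-G_{*}$ has a fixed sign, we obtain the following comparison.

\begin{lem}\label{lem_comp}
Let $G$ be continuously differentiable on $[1,T]$. If $G'\ge\Psi(\tau,G)$ and $G(1)\ge1$, then $G\ge G_{*}$. If $G'\le\Psi(\tau,G)+h$ with $h\ge0$, then $G\le G_{*}+\{G(1)-1\}_{+}+\int_{1}^{T}h$.
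\end{lem}

Now let $\rho$ be any penalty satisfying (P) with $\varepsilon=\sup_{\bmu}|b(\bmu)|<\infty$. Draw $\bmu$ from ${\rm N}(\bm{0},(\tau-1)\bI_{p})$, so that $\by\sim{\rm N}(\bm{0},\tau\bI_{p})$, and put $G(\tau)=\{\E[C(\by)]+\varepsilon\}/p$. By (R1) and (R2), $G$ is smooth and $\E[\by^{\T}(\by-\hv)]=\tau pG'$. The Cauchy--Schwarz inequality and $\E[\by-\bmu\mid\by]=\by/\tau$ give
\begin{align*}
\E\|\by-\hv\|^{2}\ge\tau p(G')^{2},\qquad
\E[(\by-\bmu)^{\T}\hv]=p-pG'.
\end{align*}
Averaging $b\ge-\varepsilon$ in (\ref{eq_b}) therefore yields $G\ge\tau(G')^{2}+2-2G'$, that is,
\begin{align*}
(\tau G'-1)^{2}\le1-\tau(2-G).
\end{align*}
This implies both $G(1)\ge1$ and $G'\ge\Psi(\tau,G)$. Thus $G\ge G_{*}$ by Lemma \ref{lem_comp}.

To pass from this average to the ball, let $R_{t}=\sup_{\|\bmu\|^{2}\le tp}R(\bmu)$ and $H(\bmu)=(\E_{\bmu}[C]+\E_{-\bmu}[C])/2$. By (R1), $H(\bmu)-\|\bmu\|^{2}$ is even and concave, so it does not increase along rays from the origin. Hence, for all $\bmu$,
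\begin{align*}
H(\bmu)\le p+R_{t}+\varepsilon+(\|\bmu\|^{2}-tp)_{+}.
\end{align*}
Averaging over ${\rm N}(\bm{0},t\bI_{p})$ gives $pG(1+t)-\varepsilon\le p+R_{t}+\varepsilon+t(2p)^{1/2}$. This proves part (a) of the next theorem. Part (b) is proved in Appendix \ref{app_radial}.

\begin{thm}[Sharp minimax constant]\label{thm_dense}
\
\begin{itemize}
\item[(a)] For every $p$, every $t>0$ and every penalty satisfying (P),
\begin{align*}
\sup_{\|\bmu\|^{2}\le tp}R(\bmu)\ge p\,r(t)-2\sup_{\bmu}|b(\bmu)|-t(2p)^{1/2}.
\end{align*}
\item[(b)] The radial solution of (\ref{eq_pde}) with $u(\bm{0})=e^{(2p-1)/4}$ is positive on $\R^{p}$, and so defines a self-correcting penalty. Its risk satisfies $R(\bm{0})\le1$ and, as $p\to\infty$,
\begin{align*}
\sup_{\|\bmu\|^{2}\le tp}R(\bmu)&=p\,r(t)+{\rm o}(p)\quad\mbox{for every }t>0,\\
\sup_{\bmu\in\R^{p}}R(\bmu)&\le p+{\rm O}(pe^{-p/32}).
\end{align*}
\end{itemize}
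\end{thm}
\noindent
Thus a penalty whose minimizer attains Pinsker's bound for some $t>0$ must have a bias of order at least $p$. Note also that, by Theorem \ref{thm_rigid}(d), no self-correcting penalty dominates the maximum likelihood estimator. The one in (b) fails to do so only by an exponentially small amount.

\section{Conclusion and future works}
\label{sec_conclusion}
We have applied Akaike's principle to the minimizer of the criterion itself, and have characterized the penalties that satisfy it. The principle excludes exact zeros unless the model is fixed in advance. It costs nothing to first order in sparse estimation with an orthogonal design, and its cost in dense estimation is given by (\ref{eq_r}). It does not remove the arbitrariness discussed by \citet{UmeNin16}, since Theorem \ref{thm_sparse} gives an exactly unbiased criterion for every $\lambda\ge3$.

Our exact constructions assume Gaussian errors with known variance. For a non-orthogonal design, the penalty is defined by a $p$-dimensional variational problem, and we make no claim about computing it efficiently. It remains open whether the variance inflation factors can be removed from Theorem \ref{thm_sparse}, whether there is an analogue with more variables than observations, and whether one self-correcting penalty can attain the sharp minimax risk simultaneously for all sparsity levels.

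\appendix

\section{Proof of Lemma \ref{lem_psd}}
\label{app_psd}
The constants $K_{1},K_{2},K_{3}$ below depend only on $p$. Let $\psi\ge0$ be the first Dirichlet eigenfunction of a ball, with eigenvalue $\lambda_{1}$ and $\int\psi=1$. Its outward normal derivative is non-positive, so Green's formula gives
\begin{align}
-\int\psi\Delta h\le\lambda_{1}\int\psi h\qquad\mbox{for smooth }h\ge0.
\label{eq_green}
\end{align}
Apply this to $h=u$ on the ball $B(\by_{0},2)$. By (\ref{eq_pde}) and Jensen's inequality, $\int\psi u\le e^{\lambda_{1}}$. Hence $\int_{B(\by_{0},1)}u\le K_{1}$ for all $\by_{0}$.

Let $\by_{1}$ maximize $(1-\|\by-\by_{0}\|)^{p}u(\by)$ over $B(\by_{0},1)$, and put $d=1-\|\by_{1}-\by_{0}\|$ and $M=u(\by_{1})$. Since $u(\by_{0})\le d^{p}M$, it suffices to bound $d^{p}M$, and we may assume that $M\ge2$. On $B(\by_{1},d/2)$ we have $u\le2^{p}M$, and so $\Delta u\ge-K_{2}M\log M$. The mean value inequality gives
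\begin{align*}
M\le K_{3}\xi^{-p}+K_{3}\xi^{2}M\log M\qquad(0<\xi\le d/2).
\end{align*}
Take $\xi=\min\{d/2,(2K_{3}\log M)^{-1/2}\}$. Then either $d^{p}M\le2^{p+1}K_{3}$ or $M\le2K_{3}(2K_{3}\log M)^{p/2}$. In both cases $d^{p}M$ is bounded, so $u$ is bounded.

Next, put $f=-\be^{\T}\bA\be$ for a unit vector $\be$. By (\ref{eq_L}), $Lf\ge f^{2}$ where $f>0$. Let $\zeta$ be the radial cutoff that equals 1 on $B(\bm{0},\xi)$, vanishes outside $B(\bm{0},2\xi)$, and is linear in between. Fix $q\ge\max(4,p)$. Multiplying by $\zeta^{2q}f_{+}^{q-2}u^{2}$ and integrating by parts, we obtain
\begin{align*}
\int\zeta^{2q}f_{+}^{q}u^{2}
&\le-(q-2)\int\zeta^{2q}f_{+}^{q-3}\|\nabla f\|^{2}u^{2}
-2q\int\zeta^{2q-1}f_{+}^{q-2}(\nabla\zeta^{\T}\nabla f)u^{2}\\
&\le\frac{q^{2}}{q-2}\int(\zeta^{2}f_{+})^{q-1}\|\nabla\zeta\|^{2}u^{2}.
\end{align*}
By H\"older's inequality and the boundedness of $u$,
\begin{align*}
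\int\zeta^{2q}f_{+}^{q}u^{2}\le\left(\frac{q^{2}}{q-2}\right)^{q}\int\|\nabla\zeta\|^{2q}u^{2}={\rm O}(\xi^{p-2q}).
\end{align*}
Letting $\xi\to\infty$ gives $f\le0$. \qed

\section{Proof of Theorem \ref{thm_rigid}(b)--(d)}
\label{app_rigid}
For (b) and (c), it suffices to show that $\bA$ is constant. Indeed, the third identity in (\ref{eq_L}) then gives $\bA=\bA^{2}$. Writing $\hv=\bA\by+\bv_{0}$, the second gives $\bA\bv_{0}=\bm{0}$. Thus $\hv$ is the orthogonal projection onto an affine subspace, and (\ref{eq_sure}) is its AIC.

\medskip\noindent
(b) If $\rho$ is convex, so is $C$, and therefore $0\preceq\bA\preceq\bI_{p}$. Suppose that $C$ is non-increasing in a direction $\be$, so that $h=\partial_{\be}w\ge0$. Since $Lh=-h$, the strong maximum principle shows that either $h\equiv0$ or $h>0$. In the latter case, with $\zeta$ as in Appendix \ref{app_psd},
\begin{align*}
\int\zeta^{2}u^{2}=\int\nabla h^{\T}\nabla(\zeta^{2}/h)\,u^{2}\le\int\|\nabla\zeta\|^{2}u^{2}.
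\end{align*}
Then $m(\xi)=\int_{B(\bm{0},\xi)}u^{2}$ satisfies $m(2\xi)\ge\xi^{2}m(\xi)$ for all $\xi$, which contradicts $m(\xi)={\rm O}(\xi^{p})$.

Consequently, $C$ is constant in each of its directions of recession. These directions form a subspace $N$, and $C$ grows at least linearly on $N^{\perp}$ (\citealt{Roc70}, Section 8). In particular, $u^{2}$ is integrable on $N^{\perp}$. For a unit vector $\be$, the function $\alpha=\be^{\T}\bA\be$ is constant along $N$, takes values in $[0,1]$, and satisfies $L\alpha=\be^{\T}(\bA-\bA^{2})\be\ge0$. Multiplying by $\zeta^{2}\alpha u^{2}$ and integrating over $N^{\perp}$ gives
\begin{align*}
\int_{N^{\perp}}\zeta^{2}\|\nabla\alpha\|^{2}u^{2}\le4\int_{N^{\perp}}\|\nabla\zeta\|^{2}u^{2}\to0\qquad(\xi\to\infty).
\end{align*}
Hence $\bA$ is constant.

\medskip\noindent
(c) A generalized Bayes estimator has the form $\by+\nabla\log m$, where $m=\gamma*\pi$ is finite and $\pi$ is a measure. After rescaling $\pi$, we have $u^{2}=m$. Restrict $m$ to a real line $\by_{0}+z\be$ with $\|\be\|=1$. Both $m$ and its partial derivatives extend to entire functions of $z$, and $|m(z)|\le e^{({\rm Im}\,z)^{2}/2}\sup u^{2}$. Equation (\ref{eq_pde}) reads
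\begin{align*}
\log m=\frac{\sum_{j}(\partial_{j}m)^{2}}{2m^{2}}-\frac{\Delta m}{m},
\end{align*}
and its right-hand side is meromorphic in $z$. Thus $m'(z)/m(z)$ is the derivative of a meromorphic function, and all its residues vanish. It follows that $m(z)$ has no zeros. By Hadamard's factorization theorem, $\log m$ is a polynomial of degree at most two on every line. Hence $\bA$ is constant.

\medskip\noindent
(d) The function $h(\bmu)=\E_{\bmu}[w(\by)]=\{p-R(\bmu)\}/4$ is non-negative, and $\Delta h+h=-\E_{\bmu}\|\nabla w\|^{2}$. Apply (\ref{eq_green}) on a ball so large that $\lambda_{1}<1$. This gives $\int\psi(\bmu)\,\E_{\bmu}\|\nabla w\|^{2}\,{\rm d}\bmu\le0$, so $\nabla w=\bm{0}$ and $\hv=\by$. \qed

\section{Proof of Theorem \ref{thm_glm}}
\label{app_glm}
We use $\bv=n^{1/2}\bJ^{1/2}(\bb-\bb_{0})$ as the parameter, and regard $\rho_{n}$ as a function of $\bv$. The log-likelihood ratio against $\bb_{0}$ is $\bs_{n}^{\T}\bv-K_{n}(\bv)$, where
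\begin{align*}
\bs_{n}=n^{-1/2}\bJ^{-1/2}\sum_{i=1}^{n}\bX_{i}^{\T}\{\by_{i}-a'(\bX_{i}\bb_{0})\}
\end{align*}
and $K_{n}\ge0$ is the cumulant generating function of $\bs_{n}$ under $\bb_{0}$. By (C1) and (C2), $K_{n}(\bv)\to\|\bv\|^{2}/2$ and $\nabla K_{n}(\bv)\to\bv$ locally uniformly. In particular, $\bs_{n}\stackrel{{\rm d}}{\to}{\rm N}(\bmu,\bI_{p})$ under $\bmu$. Define the convex function
\begin{align*}
\phi_{n}(\bs)=\sup_{\bv}\left\{\bs^{\T}\bv-K_{n}(\bv)-\rho_{n}(\bv)/2\right\}.
\end{align*}
Then $\hv_{n}\in\partial\phi_{n}(\bs_{n})$. Since $\E_{\bmu}[\bs_{n}]=\nabla K_{n}(\bmu)$, we have
\begin{align}
b_{n}(\bmu)&=2\E_{\bmu}\left[\nabla K_{n}(\bmu)^{\T}\hv_{n}-K_{n}(\hv_{n})-\phi_{n}(\bs_{n})\right],\label{eq_bn}\\
R_{n}(\bmu)&=2\E_{\bmu}\left[K_{n}(\hv_{n})-K_{n}(\bmu)-\nabla K_{n}(\bmu)^{\T}(\hv_{n}-\bmu)\right].\label{eq_Rn}
\end{align}
Assume (U). All bounds below are for sufficiently large $n$.

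\medskip\noindent
\emph{Moments.} The integrand in (\ref{eq_Rn}) is non-negative and convex in $\hv_{n}$. It vanishes at $\bmu$ and is at least 1 when $\|\hv_{n}-\bmu\|=2$. It is therefore at least $\|\hv_{n}-\bmu\|/2-1$. Hence $T_{n}=1+\|\hv_{n}\|+K_{n}(\hv_{n})$ has bounded expectation under each $\bmu$. Moreover,
\begin{align*}
\E_{\bmu}[T_{n}\exp(\bm{h}^{\T}\bs_{n})]=\exp\{K_{n}(\bmu+\bm{h})-K_{n}(\bmu)\}\,\E_{\bmu+\bm{h}}[T_{n}].
\end{align*}
Summing over $\bm{h}\in\{-1,1\}^{p}$ gives
\begin{align}
\E_{\bmu}[T_{n}\exp(\|\bs_{n}\|)]={\rm O}(1).
\label{eq_ui}
\end{align}

\noindent
\emph{Compactness.} Under $\bb_{0}$, $\hv_{n}$ is tight, and $\bs_{n}$ falls in any given open ball with probability bounded away from zero. So that ball contains a point at which $\phi_{n}$ is finite and has a subgradient bounded uniformly in $n$. Given $\xi$, choose finitely many balls such that the convex hull of any such points contains $B(\bm{0},\xi+1)$. The values of $\phi_{n}$ at these points differ by ${\rm O}(1)$. On their convex hull, $\phi_{n}$ is bounded above by the largest of these values, and below by a supporting affine function at one of the points. Its oscillation on $B(\bm{0},\xi+1)$ is thus ${\rm O}(1)$, and its subgradients on $B(\bm{0},\xi)$ are uniformly bounded.

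Along a subsequence, therefore, $\phi_{n}-\phi_{n}(\bm{0})$ converges locally uniformly to a finite convex function $\phi_{\infty}$. Subgradients taken along convergent sequences of points converge wherever $\phi_{\infty}$ is differentiable (\citealt{Roc70}, Theorem 24.5). By the extended continuous mapping theorem, $(\bs_{n},\hv_{n})\stackrel{{\rm d}}{\to}(\by,\nabla\phi_{\infty}(\by))$ under each $\bmu$.

\medskip\noindent
\emph{The limit.} The subgradient inequalities at $\bm{0}$ and $\bs_{n}$ show that $|\phi_{n}(\bs_{n})-\phi_{n}(\bm{0})|$ is at most a constant times $T_{n}\|\bs_{n}\|$. This quantity and $T_{n}$ are uniformly bounded on $\{\|\bs_{n}\|\le\xi\}$, so both are uniformly integrable by (\ref{eq_ui}). Since $b_{n}(\bmu)\to0$, (\ref{eq_bn}) shows that $\phi_{n}(\bm{0})$ converges. For $\phi=\lim\phi_{n}$ and every $\bmu$, we obtain
\begin{align}
\E_{\bmu}\left[\bmu^{\T}\nabla\phi-\|\nabla\phi\|^{2}/2-\phi\right]=0,\qquad
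R_{n}(\bmu)\to\E_{\bmu}\|\nabla\phi-\bmu\|^{2}.
\label{eq_lim}
\end{align}
By Jensen's inequality, $\phi(\bmu)\le\E_{\bmu}[\phi]\le\|\bmu\|^{2}/2$. Hence $\rho=2\phi^{*}-\|\cdot\|^{2}$ is non-negative and satisfies (P). Its criterion is $\|\by\|^{2}-2\phi$, and the first expectation in (\ref{eq_lim}) is $b(\bmu)/2$. Thus $\rho$ is self-correcting.

\medskip\noindent
\emph{The converse.} Given a self-correcting $\rho$, let $\rho_{n}$ equal $\rho(\bv)$ when $\bb$ lies in a fixed closed ball around $\bb_{0}$, and $\infty$ otherwise. If the ball is small, (C1) and (C2) give $K_{n}(\bv)\ge\|\bv\|^{2}/4$ on it. Comparison with a fixed point at which $\rho$ is finite shows that every maximizer in $\phi_{n}(\bs)$ satisfies $\|\bv\|^{2}+K_{n}(\bv)={\rm O}(1+\|\bs\|^{2})$. Therefore $\phi_{n}\to\phi$, and (\ref{eq_ui}) holds. The same passage to the limit gives $\hv_{n}\stackrel{{\rm d}}{\to}\hv(\by)$, $b_{n}(\bmu)\to b(\bmu)=0$ and $R_{n}(\bmu)\to R(\bmu)$. This proves (a).

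\medskip\noindent
\emph{Part (b).} Suppose that $\Prob_{\bmu}(\hat{\beta}_{n,j}=0)$ stays away from zero along a subsequence. Tightness of $\hv_{n}$ forces $\beta_{0,j}=0$, so the event is $\{\hv_{n}\in V\}$ for a fixed hyperplane $V$. Since $V$ is closed, a limit from (a) has $\Prob_{\bmu}(\hv\in V)>0$. By Theorem \ref{thm_rigid}(a), $\hv$ always lies in $V$. Then $R(\bmu')\ge{\rm dist}(\bmu',V)^{2}$ for all $\bmu'$, which contradicts the assumed bound on the risk. \qed

\section{Proof of Theorem \ref{thm_dense}(b)}
\label{app_radial}
\emph{Existence.} With $\xi=\|\by\|$, the radial equation is $u_{\xi\xi}+(p-1)u_{\xi}/\xi+u\log u=0$ with $u_{\xi}(0)=0$. It has a unique local solution, along which the energy
\begin{align}
\frac{u_{\xi}^{2}}{2}+\int_{1}^{u}v\log v\,{\rm d}v\ \ge\ \frac{u_{\xi}^{2}}{2}+\frac{(u-1)^{2}}{4}
\label{eq_energy}
\end{align}
is non-increasing. The solution therefore continues unless $u$ reaches zero. Write $x=\|\by\|^{2}$, $C=c(x)$ and $\hv=s(x)\by$, so that $c'=1-s$. Here $c(0)=1$, and $s(0)=1/(2p)$ by (\ref{eq_sure}). If $s$ vanished at some $x>0$, then $L\hv=\bm{0}$ and the maximum principle would force $\hv=\bm{0}$ on the enclosed ball, contrary to $s(0)>0$. Thus $s>0$ and $c(x)\le1+x$, so $u$ is positive on $\R^{p}$. By (R3), $R(\bm{0})\le1$.

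Equation (\ref{eq_sure}) and its derivative take the form
\begin{align}
c&=x(1-s)^{2}+2ps+g,& g&\equiv4xs',\label{eq_E1}\\
4xs''&=(2pz-4)s'+s(1-s),& z&\equiv x(1-s)/p-1.\label{eq_E2}
\end{align}
Let $x_{*}\le\infty$ be the first point at which $s=1$. By (\ref{eq_E2}), $s'(0)>0$, and $s''>0$ at any zero of $s'$ in $(0,x_{*})$. Hence $s'>0$ and $g\ge0$ on $[0,x_{*})$.

\medskip\noindent
\emph{The range $x={\rm O}(p)$.} Fix $T>1$ and $\delta>0$. We claim that $z\le\delta$ on $[0,\min(Tp,x_{*})]$ for large $p$. Since $z(0)=-1$ and $z'\le1/p$, any point with $z>\delta$ is preceded by an interval of length $\delta p/2$ on which $z>\delta/2$. On this interval $1-s\ge1/T$ and $s\ge1/(2p)$. For $p\ge8/\delta$, (\ref{eq_E2}) then gives
\begin{align*}
s''\ge\frac{\delta}{8T}s'+\frac{1}{8T^{2}p^{2}}.
\end{align*}
As $s'\ge0$, the increase of $s$ over the interval is exponentially large in $p$. This contradicts $0<s\le1$, and the claim follows.

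Put $G(\tau)=c(p\tau)/p$. By (\ref{eq_E1}),
\begin{align}
1-\tau(2-G)=z^{2}+\tau g/p,\qquad G'=(1+z)/\tau.
\label{eq_G}
\end{align}
Since $z=2z_{+}-|z|$, we have $G'\le\Psi(\tau,G)+2\delta+(g/p)^{1/2}$ for $1\le\tau\le\min(T,x_{*}/p)$. On this range $\int g\,{\rm d}\tau\le4T$, and $G(1)\le1+1/p$. As $\delta$ is arbitrary, Lemma \ref{lem_comp} gives $G\le G_{*}+{\rm o}(1)$ uniformly there. If $x_{*}$ is finite, (\ref{eq_E1}) gives $c(x_{*})\ge2p$. Because $c\le1+x$ and $G_{*}(T)<2$, it follows that $x_{*}>Tp$ for large $p$. Thus
\begin{align}
c(p\tau)\le pG_{*}(\tau)+{\rm o}(p)\qquad\mbox{uniformly for }1\le\tau\le T.
\label{eq_upper}
\end{align}

Take $\tau=T=1+t$. Since $c$ is increasing on $[0,p\tau]$ and $c'<1$ everywhere, $c(x)\le c(p\tau)+(x-p\tau)_{+}$ for all $x$. Uniformly over $\|\bmu\|^{2}\le tp$, this gives
\begin{align*}
R(\bmu)=\E_{\bmu}[c(\|\by\|^{2})]-p\le c(p\tau)-p+{\rm O}(p^{1/2})\le p\,r(t)+{\rm o}(p).
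\end{align*}
The matching lower bound is part (a).

\medskip\noindent
\emph{The remaining range.} Put $W=2p-c$ and $Q=1-s=-W'$. Then (\ref{eq_E1}) reads
\begin{align}
W=pQ(1-z)-g.
\label{eq_W}
\end{align}
On $[0,x_{*})$ this gives $W\le2pQ=-2pW'$, and hence $W\le2pe^{-x/(2p)}$. In particular, $xW\le0.3p^{2}$ when $8p\le x<x_{*}$.

For large $p$ we have $x_{*}>9p$, and there is $x_{0}\in[8p,9p]$ with $g(x_{0})\le36$. At $x_{0}$, (\ref{eq_G}) gives $z^{2}\ge0.7-324/p$, so $z<-1/2$ by the claim above. By (\ref{eq_W}) and (\ref{eq_upper}),
\begin{align*}
W-pQ\ge pQ/2-36\ge W/4-36>0\qquad\mbox{at }x_{0}.
\end{align*}
Let $x_{1}=p^{2}/16$. At any $x\in[x_{0},x_{1}]$ with $x<x_{*}$ and $W=pQ$, (\ref{eq_W}) gives
\begin{align*}
(W-pQ)'=\frac{Q(p^{2}-xW-4x)}{4x}>0.
\end{align*}
So $W>pQ$ throughout this range. If $x_{*}\le x_{1}$, then $W(x_{*})\ge0$, whereas (\ref{eq_W}) gives $W(x_{*})\le0$. This would mean that $u=1$ and $u_{\xi}=0$ at that point, and hence that $u\equiv1$, which is false. Therefore $x_{*}>x_{1}$, and
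\begin{align*}
0<pQ(x_{1})<W(x_{1})\le2pe^{-p/32}.
\end{align*}
It follows that $c<2p$ on $[0,x_{1}]$. At $x_{1}$, both $u-1=e^{W/4}-1$ and $u_{\xi}=-uQx^{1/2}/2$ are ${\rm O}(pe^{-p/32})$. By (\ref{eq_energy}) and the monotonicity of the energy, $u=1+{\rm O}(pe^{-p/32})$ uniformly for $x\ge x_{1}$. Hence $\sup C\le2p+{\rm O}(pe^{-p/32})$, and the last assertion follows from $R(\bmu)=\E_{\bmu}[C]-p$. \qed

\end{document}
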